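# THE DIMENSION OF THE SET OF SLOW PRIORS IN NONPARAMETRIC DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

An observation is to be assigned to one of $K$ populations, whose densities are smooth and are known only through training samples of size $N$. With the densities held fixed, the rate of convergence to the Bayes risk depends on the prior probabilities. We ask for how many priors it can be as slow as $N^{-\rho}$, and find the minimax Hausdorff dimension of this set, for every order of smoothness and every dimension of the observations. No margin condition is imposed. For densities bounded away from zero, the dimension grows linearly in $\rho$, may level off, and then jumps to its full value. For densities with zeros and tails, the level part is replaced by an arc of a hyperbola, and there can be more slow priors than tangencies between the densities could produce. One rule, which is given neither the smoothness nor the tail behavior, attains all of these bounds. Against any rule, one choice of densities shows that they are sharp for all $\rho$ at once.

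*AMS subject classifications.* 62H30, 62G20, 28A78.
*Key words and phrases.* Discrimination, prior probabilities, exceptional sets, Hausdorff dimension, optimal rates.

## 1. Introduction

Let $\mathbf f=(f_1,\dots,f_K)$, $K\ge2$, be probability densities on $\mathbb R^d$, and let the prior $\pi$ range over the unit simplex $\mathscr S_K$. Deciding for population $i$ when the observation came from population $k$ costs $L(i,k)$, where

$$\underline L=\min_{i\ne k}L(i,k)-\max_iL(i,i)>0 .$$

A Bayes rule minimizes $\ell_i(x,\pi)=\sum_kL(i,k)\pi_kf_k(x)$ over $i$. We call $\ell_i-\min_j\ell_j$ the *regret* of decision $i$ at $x$.

A *rule* is a sequence of Borel functions $\hat\theta_N(x,\pi,Z^N)$ with values in $\{1,\dots,K\}$, where $Z^N$ consists of independent samples of size $N$ from the $K$ densities. Its excess risk on a region $\mathscr C$ is

$$e_N(\pi)=E_{\mathbf f}\int_{\mathscr C}\big[\ell_{\hat\theta_N}(x,\pi)-\min_j\ell_j(x,\pi)\big]\,dx. \tag{1.1}$$

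Suppose that the densities have smoothness $p$, and put

$$q=\frac p{2p+d},\qquad \gamma=\frac dp .$$

For densities bounded below on a compact $\mathscr C$, Marron (1983) showed that the optimal rate for the excess risk *averaged over $\pi$* is $N^{-2q}$. (His criterion omits the weighting by the marginal density that is built into (1.1). As he notes, this does not affect the rate.) He averaged because individual priors can be much slower. He argued heuristically that the slow priors form a null set, and remarked on the difficulty of formulating lower bounds for almost every prior. Van Houwelingen (1980) had met such a null set in the problem with known densities and unknown prior.

Most later work fixes the prior. Yang (1999) gives worst-case rates for general classes. Faster rates are obtained from assumptions on how the weighted densities cross, as in Hall and Kang (2005), or from the margin condition of Mammen and Tsybakov (1999). With margin exponent $s$ and a marginal density bounded below, Audibert and Tsybakov (2007) obtain the rate $N^{-(1+s)q}$, and prove it optimal when $s\le d/p$. Regions of low density are treated, again under margin or crossing assumptions, by Gadat, Klein and Marteau (2016) and by Cannings, Berrett and Samworth (2020).

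Here we return to the null set and ask how large it is. Given a rule and $\mathbf f$, define the Borel set

$$S(\rho)=\Big\{\pi\in\mathscr S_K:\ \limsup_{N\to\infty}N^{\rho'}e_N(\pi)=\infty\ \text{ for every }\rho'>\rho\Big\}. \tag{1.2}$$

These are the priors at which the exponent of convergence is at most $\rho$. The object of the paper is to compute

$$\inf_{\text{rules}}\ \sup_{\mathbf f}\ \dim S(\rho),$$

where $\dim$ is Hausdorff dimension. We know of no earlier treatment of this quantity. Minimax bounds at a fixed prior do not determine it, because their least favorable densities change with both $\pi$ and $N$.

Write $p=m+\beta$, with $m\ge0$ an integer and $0<\beta\le1$. Let $\|f\|_{(p)}$ be the largest of the uniform norms of the derivatives of $f$ of orders $0,\dots,m$ and the $\beta$-Hölder constants of those of order $m$. Call $f$ *$p$-smooth* if this is finite. We study two problems.

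**Problem A.** $\mathscr C=[0,1]^d$. The $f_k$ are $p$-smooth and positive on $\mathscr C$.

**Problem B.** $\mathscr C=\mathbb R^d$. The $f_k$ are $p$-smooth and $\int_{\{f_k>0\}}f_k^\tau<\infty$, for a given $0\le\tau<1$.

Problem A is Marron's setting. In Problem B, (1.1) is the entire excess risk, and the densities may vanish in any manner. Compact support gives $\tau=0$. A finite moment of order $t$ gives any $\tau>d/(d+t)$.

## 2. Main theorems

In Problem A, let

$$r=\frac{2p}{2p+d},\qquad \sigma(\rho)=\min\Big\{\frac\rho q-1,\ \frac dp\Big\}. \tag{2.1}$$

In Problem B, let

$$r=\frac{(1-\tau)p}{p+d},\qquad \sigma(\rho)=\min\Big\{\frac\rho q-1,\ \frac dp\Big\}+(1-r)\Big(\frac1{1-\rho}-\frac1q\Big)_+ . \tag{2.2}$$

Both formulas change form at $\rho=1-q$, and in both $0\le\sigma(\rho)<1$ for $q\le\rho<r$.

**THEOREM 1.** *There is a rule, depending only on $d$, $K$ and $L$, with the following property in both problems, for all $p$ and $\tau$ and every permitted $\mathbf f$. The set $S(\rho)$ is empty for $\rho<\min(q,r)$, and*

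$$\dim S(\rho)\le K-2+\sigma(\rho)\qquad\text{for } q\le\rho<r .$$

**THEOREM 2.** *In either problem, for any rule there is a permitted $\mathbf f$ such that*

$$\dim S(\rho)\ge K-2+\sigma(\rho)\qquad\text{for all } q<\rho<r,$$

*and $S(r)$ has positive Lebesgue measure in $\mathscr S_K$. In Problem B with $\tau=0$, the densities can be taken to have compact support.*

The proofs occupy Sections 4 and 5.

**REMARK 2.1.** The theorems show that $r$ is the best exponent which can be guaranteed at almost every prior. They also show that the dimension jumps at $r$, except in Problem A with $p\le d$. In Problem B with $\tau\ge q$ we have $r\le q$, and discarding a null set of priors gains nothing.

**REMARK 2.2.** Take $K=2$, $d=1$ and $p=2$, the example discussed by Marron. In Problem A, the dimension rises linearly from $0$ at $\rho=2/5$ to $1/2$ at $\rho=3/5$. It stays at $1/2$ until it jumps to $1$ at $\rho=4/5$. In Problem B with $\tau=0$, it is the same up to $3/5$. It then equals $\rho/[3(1-\rho)]$, and jumps from $2/3$ to $1$ at $\rho=2/3$. In general the curved part is present when $r>1-q$. For $\tau=0$ this means $p/d>(1+\sqrt5)/2$.

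**REMARK 2.3.** For $K=2$ in Problem A, the upper bound $\rho/q-1$ is what one expects from the margin theory, since a margin exponent $s<1$ can fail only on a set of thresholds of dimension at most $s$. The ceiling $d/p$ comes from the quantitative Sard theorem of Yomdin (1983).

The last term of (2.2) has a different origin. Let $K=2$, and consider the priors at which $\ell_1-\ell_2$ vanishes together with its gradient somewhere in $\{f_1+f_2>0\}$. By the proof of Lemma 4.4, they have dimension at most $d/p$. On the curved part $\sigma(\rho)>d/p$, so the dimension is carried by priors at which *every* crossing in that region is of first order.

**REMARK 2.4.** Suppose that all derivatives of the $f_k$ are bounded and all their moments are finite. Since the rule does not depend on $p$ or $\tau$, we may let $p\to\infty$ and $\tau\to0$. Then $e_N(\pi)\le N^{-1+o(1)}$ on the whole space, for all $\pi$ outside a set of dimension at most $K-2$. For two populations this is a set of dimension zero.

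The rule in Theorem 1 substitutes density estimates into the Bayes rule. Let $\mathscr A_k$ be the class of subsets of $\mathbb R^d$ defined by at most $k$ simultaneous strict polynomial inequalities of degree at most $k$. We use the following auxiliary result.

**THEOREM 3.** *There is a density estimator $\hat f_N$, depending only on $d$, with the following property. For any $p$, any $p$-smooth density $f$, any $k$ and all large $N$, with probability at least $1-1/N$,*

$$\|\hat f_N\|_{(p-1/\log N)}\le\log N \tag{2.3}$$

*and*

$$\sup_{A\in\mathscr A_k}\Big|\Big(\int_A\hat f_N\Big)^{1/2}-\Big(\int_Af\Big)^{1/2}\Big|\le\frac{3\log N}{\sqrt N}. \tag{2.4}$$

## 3. Where the slow priors come from

This section is heuristic, and nothing later depends on it. Let $K=2$.

Where the densities have height about $\lambda$, one expects to estimate them to within $\delta=(\lambda/N)^q$, using cells of side $\delta^{1/p}$. Their ratio is then known to within $\varepsilon=\delta/\lambda$. A region of volume $V$ on which the ratio is constant to this accuracy contributes $V\delta$ to the excess risk, for an interval of priors of length $\varepsilon$.

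First take $\lambda=1$. There is room for $\varepsilon^{-s}$ regions of volume $\varepsilon^s$. This suggests a set of priors of dimension $s$ with excess risk $\varepsilon^{1+s}=N^{-(1+s)q}$. But a region cannot usefully be smaller than a cell, so the construction stops at $s=d/p$, that is, at $\rho=1-q$.

For larger $\rho$, a single cell contributes more than $N^{-\rho}$. If the densities are allowed to be small, the surplus can be put to use, because lowering $\lambda$ makes the cells more numerous and the intervals longer. The extreme choice makes one cell contribute exactly $N^{-\rho}$, which gives $\varepsilon=N^{\rho-1}$. The available volume $\lambda^{-\tau}$ then holds $\varepsilon^{-\sigma(\rho)}$ cells, with $\sigma$ as in (2.2). Finally, at the height where $\varepsilon$ is of order one, a fixed interval of priors suffers the risk $\lambda^{1-\tau}=N^{-r}$.

The effect of low density on estimation is familiar; see Birgé (1986), Goldenshluger and Lepski (2014), and Patschkowski and Rohde (2016). Two things prevent the above from being an upper bound. For $p>2$, a nonnegative function need not have a single order of magnitude on a cell, as $x^2$ shows. Also, small contributions from many cells might add up on a large set of priors. Lemma 4.1 deals with the first difficulty, and Lemmas 4.2 and 4.3 with the second.

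## 4. Proof of Theorem 1

We begin by proving Theorem 3. The estimator is the smoothest density in a confidence region, a device in the spirit of Donoho (1988).

Let $P_N$ be the empirical law of a sample from a law $P$. Each $\mathscr A_k$ has finite Vapnik–Chervonenkis dimension. The relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give, with probability at least $1-1/N$,

$$|P_N(A)^{1/2}-P(A)^{1/2}|\le C_{k,d}(N^{-1}\log N)^{1/2}$$

for all $A\in\mathscr A_k$ with rational coefficients. Let $k_N\to\infty$ so slowly that, for $k=k_N$, the right side is eventually at most $N^{-1/2}\log N$. Call a density $g$ *plausible* if $|P_N(A)^{1/2}-(\int_Ag)^{1/2}|\le2N^{-1/2}\log N$ for all such $A\in\mathscr A_{k_N}$.

For $1\le j\le N$, list a countable $L^1$-dense subset of the densities satisfying

$$\sup_{0<p'\le j/\log N}\|g\|_{(p')}\le\log N .$$

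Take the largest $j$ whose list has a plausible member, and let $\hat f_N$ be the first such member. If there is none, use a fixed density.

Since $\|f\|_{(p')}\le C\|f\|_{(p)}$ for $p'\le p$, the list with $j=\lfloor p\log N\rfloor$ approximates $f$ arbitrarily well when $N$ is large. On the event above it therefore has a plausible member, and (2.3) holds. The triangle inequality gives (2.4) for rational coefficients, and dominated convergence extends it to all coefficients. This proves Theorem 3.

Estimate each $f_k$ in this way from its first $2^{\lfloor\log_2N\rfloor}$ observations, and let $\hat\theta_N$ be the least $i$ minimizing $\sum_kL(i,k)\pi_k\hat f_k(x)$. We need only consider large powers of two $N$. Call the event *good* on which (2.3) and (2.4) hold for all $K$ estimates, with the class $\mathscr A_{m+2d+2K+1}$. Its complement contributes $O(1/N)$ to $e_N(\pi)$.

In this section $a\lesssim b$ means $a\le C(\log N)^Cb$. Constants may depend on $\mathbf f$, on the parameters of the problem and on the measure $\mu$ below. They do not depend on $N$ or on the scales $\delta$ and $\lambda$. Lebesgue measure is written $|\cdot|$, and $\|\cdot\|$ is the maximum norm. In Problem A put $\tau=0$.

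Fix $i\ne j$, and define $v=(v_1,\dots,v_K)$ by

$$v_k=[L(i,k)-L(j,k)]f_k .$$

Define $\hat v$ similarly. Rescaling $L$ does not change the rule, so assume $\|v\|\le1$. If the rule chooses $i$ where $j$ is a Bayes decision, then $\pi\cdot\hat v\le0$ and the regret is $\pi\cdot v$. Hence

$$0\le\pi\cdot v\le\min\{\|v\|,\|\hat v-v\|\}. \tag{4.1}$$

On the good event, (2.4) gives

$$\Big|\int_A(\hat v_k-v_k)\Big|\lesssim\Big(\frac1N\int_A|v_k|\Big)^{1/2}+\frac1N . \tag{4.2}$$

Let $1/N\le\delta\le\lambda\le1$, and tile $\mathbb R^d$, up to a null set, by open cubes $Q$ of side $h=(\delta/\log^2N)^{1/p}$. From now on polynomials have degree at most $m$. Let $D$ be the dimension of the space they form, and put $\kappa=1/(10D)$.

By Taylor's theorem there is, for each $Q$, a nonrandom vector of polynomials $P$ with $\|v-P\|\le\kappa\delta$ on $Q$. By (2.3), on the good event each $\hat v_k-v_k$ is also within $\kappa\delta$ of a polynomial on $Q$. We shall use the following consequence of the equivalence of norms on polynomials:

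$$|\{x\in Q:|G(x)|\ge\tfrac12\textstyle\sup_Q|G|\}|\ge c|Q|\quad\text{for every polynomial }G. \tag{4.3}$$

The first lemma confines the large estimation errors to a small set which is algebraically simple and does not depend on the sample. Put

$$b=\min\Big\{\delta^{1+\gamma},\ \frac\lambda{N\delta}\Big\}.$$

**LEMMA 4.1.** *For each $Q$ there are nonrandom polynomials $G_1,\dots,G_D$ such that*

$$A_Q=\{x\in Q:\ \|P(x)\|<3\lambda,\ \max_l|G_l(x)|>2\kappa\delta\}$$

*satisfies $\delta|A_Q|\lesssim b$ and, on the good event, contains every $x\in Q$ with $\|v(x)\|\le2\lambda$ and $\|\hat v(x)-v(x)\|>\delta$. Moreover, $\sup_x\|\hat v-v\|\lesssim N^{-q}$ on the good event.*

PROOF. Let $T=\{x\in Q:\|P\|<3\lambda\}$, so that $\|v\|\le4\lambda$ on $T$. Let $G$ be the polynomial approximating $\hat v_k-v_k$. If $A$ is either of the sets $T\cap\{\pm G>2\kappa\delta\}$, then (4.2) gives

$$\kappa\delta|A|\lesssim(\lambda|A|/N)^{1/2}+1/N .$$

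So there is a nonrandom $V\lesssim\lambda/(N\delta^2)$ such that, on the good event, $G$ belongs to

$$\mathscr G=\{G:\ |T\cap\{|G|>2\kappa\delta\}|\le V,\ \ \textstyle\sup_Q|G|\le N\}.$$

This set of polynomials is nonrandom and bounded, and it contains a neighborhood of zero. Choose $G_1,\dots,G_D\in\mathscr G$ whose determinant, in a fixed basis, has at least half the largest possible absolute value. (This is Auerbach's construction, the barycentric spanner of Awerbuch and Kleinberg, 2008.) By Cramer's rule, each member of $\mathscr G$ is a combination of the $G_l$ with coefficients in $[-2,2]$.

A point $x$ as in the statement lies in $T$, and for some $k$ it has $|G(x)|>0.9\delta>4D\kappa\delta$. Hence $|G_l(x)|>2\kappa\delta$ for some $l$, and $x\in A_Q$. Also $|A_Q|\le\min(h^d,DV)$, which gives the bound on $\delta|A_Q|$.

For the last assertion take $\lambda=1$, so that $T=Q$. If $\|\hat v-v\|>\delta$ somewhere in $Q$, then (4.3) gives $ch^d\le V$. This forces $\delta\lesssim N^{-q}$. ∎

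Now define the nonrandom functions

$$\phi_Q(\pi)=2\delta\,|\{x\in A_Q:\ \|P(x)\|\ge\lambda/2,\ |\pi\cdot P(x)|\le3\delta\}|,\qquad \Phi=\sum_Q\phi_Q .$$

The sum is over the cubes that meet $\mathscr C\cap\{\|v\|>\lambda\}$. By (4.3), $\|v\|\ge\lambda/3$ on a fixed fraction of each of them. In Problem B, $|\{\|v\|\ge\lambda/3\}|\le C\lambda^{-\tau}$. So in both problems

$$\text{the number of terms in }\Phi\text{ is }\lesssim\lambda^{-\tau}\delta^{-\gamma}. \tag{4.4}$$

Let $\delta_0=N^{-r/(1-\tau)}$. The points at which the regret (4.1) is at most $2\delta_0$ contribute no more than $\int_{\mathscr C}\min(\|v\|,2\delta_0)\le CN^{-r}$. Sort the remaining points according to $\delta<\pi\cdot v\le2\delta$ and $\lambda<\|v\|\le2\lambda$, where $\delta$ and $\lambda$ are powers of two. By (4.1) and Lemma 4.1,

$$e_N(\pi)\le CN^{-r}+\sum_{i\ne j}\ \sum_{\delta_0\le\delta\le\lambda\le1}\Phi(\pi). \tag{4.5}$$

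There are $O(\log^2N)$ terms. In Problem A only those with $\lambda\ge c$ are needed, and we omit the others.

For every $\pi$,

$$\Phi(\pi)\lesssim\lambda^{-\tau}\delta^{-\gamma}b\le\lambda^{q-\tau}N^{-q}.$$

This is at most $N^{-q}$ if $\tau\le q$, and at most $\delta_0^{q-\tau}N^{-q}=N^{-r}$ otherwise. Thus $S(\rho)$ is empty for $\rho<\min(q,r)$.

To bound dimensions, regard $\mathscr S_K$ as a subset of $[0,1]^{K-1}$. Let $0<s<1$, and let $\mu$ be a probability measure on $\mathscr S_K$ such that

$$\mu(\text{any ball of radius }t)\le Ct^{K-2+s}. \tag{4.6}$$

By Frostman's lemma (Mattila, 1995, Theorem 8.8), a Borel set which is null for all such $\mu$ has dimension at most $K-2+s$.

Call a family of Borel sets $B\subset\mathscr S_K$ *tame* if the numbers of connected components of $H\cap B$ and $H\setminus B$ are bounded, uniformly over the family and over affine subspaces $H$ of $\mathbb R^{K-1}$. The counting argument in the next lemma is standard; compare Yomdin and Comte (2004).

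**LEMMA 4.2.** *For $B$ in a tame family, $\mu(B)\le C|B|^s$.*

PROOF. Cover $[0,1]^{K-1}$ by a grid of closed cubes of side $t\le1$. At most $|B|t^{1-K}$ of them lie inside $B$.

If a cube meets both $B$ and its complement, choose a face of least dimension that does so, and let $H$ be its affine span. If the face is an edge, it contains a boundary point of $H\cap B$ in $H$. Otherwise its relative boundary lies wholly in $B$ or wholly outside $B$, so its relative interior contains a component of $H\setminus B$ or of $H\cap B$. In either case each $H$ accounts for boundedly many cubes, and there are $O(t^{2-K})$ possible $H$.

By (4.6), $\mu(B)\le C(|B|t^{s-1}+t^s)$. Take $t=|B|$, or let $t\to0$ if $|B|=0$. ∎

We need three published facts.

1. The volume of the bounded fibres of a semialgebraic family is a polynomial in globally subanalytic functions of the parameters and in their logarithms (Comte, Lion and Rolin, 2000). In particular, it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$.
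2. That structure is o-minimal (van den Dries and Miller, 1994).
3. In an o-minimal structure, the members of a definable family have boundedly many connected components (van den Dries, 1998, Chapter 3).

The set whose volume appears in $\phi_Q(\pi)$ is a fibre of one fixed semialgebraic family. The parameters are $\pi$, $\delta$, $\lambda$, the position and side of $Q$, and the coefficients of $P,G_1,\dots,G_D$. Consequently all the sets $\{\phi_Q>t\}$, for all values of $t$ and of these parameters, form one tame family.

**LEMMA 4.3.** *For $y>0$,*

$$\mu\{\Phi>y\}\lesssim X:=\lambda^{-\tau}\delta^{-\gamma}\,\frac by\Big(\frac\delta\lambda\Big)^s\min\Big\{1,\frac yb\Big\}^{1-s}. \tag{4.7}$$

PROOF. For $a\in\mathbb R^K$ with $\|a\|=1$ we have $|\{\pi:|\pi\cdot a|\le t\}|\le Ct$. To see this, we may suppose that $a_1=1$ and $t<1/2$. The set is empty unless some $a_k\le1/2$. In that case $\pi\cdot a$ has slope at least $1/2$ when mass is moved from $\pi_k$ to $\pi_1$, and the claim follows.

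By Fubini's theorem and Lemma 4.1, $\int\phi_Q\,d\pi\lesssim b\delta/\lambda$. Markov's inequality and Lemma 4.2 now give

$$\mu\{\phi_Q>t\}\lesssim\Big(\frac{b\delta}{\lambda t}\Big)^s .$$

Since $\phi_Q\lesssim b$ and $s<1$, integration in $t$ yields

$$\int\min(\phi_Q,y)\,d\mu\lesssim(b\delta/\lambda)^s\min(b,y)^{1-s}.$$

If $\Phi>y$, then $\sum_Q\min(\phi_Q,y)\ge y$. Apply Markov's inequality again, with (4.4). ∎

Take $y=N^{-\rho'}$, where $q\le\rho<\rho'<r$. Suppose that $X\le CN^{-c}$ for some $c>0$ and all terms of (4.5). Since $N$ runs over powers of two, the Borel–Cantelli lemma shows that, for $\mu$-almost every $\pi$, eventually $e_N(\pi)\lesssim N^{-\rho'}$. Hence $\mu(S(\rho))=0$. It remains to see which values of $s$ make $X$ this small.

*Problem B.* Put $w=\min(q,1-\rho')$. The identities $r-\tau=r/q-1$ and $1/q=2+\gamma$ turn (2.2) into

$$\sigma(\rho')=r-\tau-\frac{r-\rho'}w .$$

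Choose $s$ with $\sigma(\rho')<s<r-\tau$.

If $\lambda>N\delta^{2+\gamma}$, then $b=\delta^{1+\gamma}$, and lowering $\lambda$ increases $X$. If $\lambda<N\delta^{2+\gamma}$, then $b\delta/\lambda=1/N$, and lowering $\delta$ increases $X$. So it suffices to bound $X$ on the curve $\lambda=N\delta^{2+\gamma}\le1$. There $Nb=\lambda/\delta\le N^q$, and

$$X=N^{\rho'-r}(Nb)^{r-\tau-s}\min\{1,y/b\}^{1-s}.$$

This increases in $b$ for $b\le y$ and decreases afterwards. Its maximum is at $Nb=N^w$, so

$$X\le N^{-w(s-\sigma(\rho'))}.$$

Letting $s\downarrow\sigma(\rho')$ and $\rho'\downarrow\rho$ completes Problem B.

*Problem A.* Here $c\le\lambda\le1$, so

$$X\le CN^{\rho'}\delta^s\min\{\delta,\ N^{-1}\delta^{-1-\gamma}\}\le CN^{\rho'-q(1+s)}.$$

It follows that $\dim S(\rho)\le K-2+(\rho/q-1)$. This is enough if $p\le d$. For $p>d$, let

$$\Sigma_{ij}=\{\pi:\ \pi\cdot v(x)=0\text{ and }\nabla(\pi\cdot v)(x)=0\text{ for some }x\in\mathscr C\}.$$

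The following is a version with parameters of the theorem of Yomdin (1983), and the proof follows his method.

**LEMMA 4.4.** *In Problem A with $p>d$, $\dim\Sigma_{ij}\le K-2+d/p$.*

PROOF. Divide $\mathscr C$ into $h^{-d}$ closed cubes $Q$ of side $h$, and let $P$ be a Taylor polynomial of $v$ on $Q$. The set $\Sigma_{ij}$ is covered by the sets

$$B_Q=\{\pi:\ |\pi\cdot P(x)|\le Ch^p\text{ and }\|\nabla(\pi\cdot P)(x)\|\le Ch^{p-1}\text{ for some }x\in Q\}.$$

These belong to a semialgebraic, and hence tame, family. Since $\underline L>0$, we have $v_j-v_i\ge c(f_i+f_j)$. So $P_j-P_i$ is bounded below by a positive constant on $Q$ when $h$ is small.

Consider a line $\pi(t)$ along which mass $t$ is moved from $\pi_i$ to $\pi_j$. For $\pi(t)\in B_Q$, choose a corresponding point $x(t)$ semialgebraically, and put $F(t)=\pi(t)\cdot P(x(t))$. By definable choice and cell decomposition (van den Dries, 1998), these values of $t$ split into a uniformly bounded number of points and intervals, such that $F$ and the coordinates of $x(t)$ are monotone and $C^1$ on each interval. There

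$$c\le(P_j-P_i)(x(t))\le|F'(t)|+Ch^{p-1}\|x'(t)\|.$$

Integration shows that each interval has length $O(h^p)$. Thus $|B_Q|\le Ch^p$, and Lemma 4.2 gives $\mu(\Sigma_{ij})\le Ch^{ps-d}$. For $s>d/p$ this tends to zero with $h$. ∎

If $\pi$ lies in no $\Sigma_{ij}$, then compactness and the implicit function theorem give $|\{x\in\mathscr C:|\pi\cdot v|\le t\}|\le C_\pi t$ for each pair $i\ne j$. By (4.1) and the last assertion of Lemma 4.1, $e_N(\pi)\lesssim C_\pi N^{-2q}$. So $S(\rho)\subset\bigcup\Sigma_{ij}$ for $\rho<r$, and Theorem 1 is proved.

## 5. Proof of Theorem 2

We take $f_2=\dots=f_K=g$ and choose $f_1$ at random, from a law which does not depend on the rule. For any given rule, almost every outcome will have the required properties. Superposing perturbations at many scales is the usual route to lower bounds for a fixed distribution; see Antos, Györfi and Kohler (2000).

For $\pi_1>0$, put

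$$z(\pi)=\max_{i\ge2}\frac{\sum_{k\ge2}[L(1,k)-L(i,k)]\pi_k}{[L(i,1)-L(1,1)]\pi_1}.$$

Comparing $\ell_1$ with the other $\ell_i$ shows that the regret is at least $\underline L\pi_1\delta/2$

$$\begin{aligned}&\text{for every decision other than }1,&&\text{if } f_1(x)\ge z(\pi)g(x)+\delta/2,\\ &\text{for the decision }1,&&\text{if } f_1(x)\le z(\pi)g(x)-\delta/2.\end{aligned} \tag{5.1}$$

Let $\omega=(\pi_2,\dots,\pi_K)/(1-\pi_1)$. Then $z(\pi)$ is $(1-\pi_1)/\pi_1$ times a Lipschitz function of $\omega$. That function is positive on a neighborhood $\Omega$ in $\mathscr S_{K-1}$ of the vertex $(1,0,\dots,0)$. Therefore $(z,\omega)\in(0,\infty)\times\Omega$ are locally bi-Lipschitz coordinates on part of $\mathscr S_K$. When $K=2$, $\Omega$ is a point.

Fix a $C^\infty$ function $\psi$ supported in the open unit cube, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on a set of positive volume. For a cube $Q$, let $\psi_Q$ be its translate and dilate to $Q$.

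We start from $p$-smooth densities $u_0$ and $g$, to be specified below. Stage $j\ge1$ is given by a nonrandom bounded open set $O_j\subset\mathscr C$ and nonrandom positive numbers $\delta_j$ and $\lambda_j$. Put

$$h_j=(2^j\delta_j)^{1/p},\qquad N_j=\Big\lfloor\frac{\lambda_j}{4\delta_j^2h_j^d}\Big\rfloor .$$

Lay down a grid of mesh $h_j$ with a uniform random shift, and set

$$u_j=u_{j-1}+\delta_j\sum_{Q\subset O_j}\xi_Q\psi_Q .$$

The sum is over grid cells, the $\xi_Q$ are fair signs, and all shifts and signs are independent. We shall arrange that, for every outcome,

$$2\delta_j\le\lambda_j\le\inf_{O_j}u_{j-1},\qquad h_j\le1,\qquad N_j\ge j,\qquad \delta_j|O_j|\le2^{-j}N_i^{-2}\ \ (i<j). \tag{5.2}$$

Then $\|u_j-u_{j-1}\|_{(p)}\le C2^{-j}$. So $f_1=\lim u_j$ is a $p$-smooth density, and $\int|f_1-u_j|\le N_j^{-2}$.

Let $D_j(z)$ be the set of points of $O_j$ whose distance from its complement, in the maximum norm, exceeds $h_j$, and at which $|u_{j-1}-zg|\le\delta_j/2$. For $E\subset(0,\infty)$, say that stage $j$ *serves* $(E,\rho)$ if, for every outcome,

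$$\delta_j|D_j(z)|\ge N_j^{-\rho-1/j}\qquad\text{for all }z\in E. \tag{5.3}$$

**LEMMA 5.1.** *Suppose that $\rho<1$ and that infinitely many stages serve $(E,\rho)$. Then each $\pi$ with $z(\pi)\in E$ belongs to $S(\rho)$ almost surely.*

PROOF. Condition on the stages before $j$, and write $D_j=D_j(z(\pi))$. Apply the rule with sample size $N_j$ to the densities $(u_j,g,\dots,g)$. Let $Y_j$ be the expectation, over the training sample, of the volume of the part of $D_j$ on which the regret is at least $\underline L\pi_1\delta_j/2$.

Fix $x\in D_j$. With a fixed positive probability over the shift, $x$ lies in a cell $Q\subset O_j$ with $\psi_Q(x)=1$. Fix such a shift and all the signs other than $\xi_Q$. The two possible densities $u_j^\pm$ satisfy

$$\int\Big(\sqrt{u_j^+}-\sqrt{u_j^-}\Big)^2\le\frac{2\delta_j^2h_j^d}{\lambda_j}\le\frac1{2N_j}.$$

So the two laws of the training sample are within $2^{-1/2}$ in total variation. By (5.1), every decision at $x$ incurs the stated regret for at least one of the two signs. The two probabilities of incurring it therefore sum to at least $1-2^{-1/2}$.

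Integrating over $x$, the conditional mean of $Y_j$ is at least $2c|D_j|$, where $c>0$ depends only on $\psi$. Since $Y_j\le|D_j|$, the event $Y_j\ge c|D_j|$ has conditional probability at least $c$. This event is determined by the first $j$ stages. Hence, almost surely, it occurs for infinitely many of the stages that serve $(E,\rho)$.

Replacing $u_j$ by $f_1$ changes the excess risk by at most $CN_j\int|f_1-u_j|\le C/N_j$. So, infinitely often,

$$e_{N_j}(\pi)\ge\tfrac12c\,\underline L\pi_1N_j^{-\rho-1/j}-C/N_j .$$

As $\rho<1$, this gives $\pi\in S(\rho)$. ∎

Next we need smooth functions with many flat pieces. The construction goes back to Whitney (1935).

**LEMMA 5.2.** *Let $a\ge2$ and $R\ge a^d$ be integers with $R>(4a)^p$. There is a $p$-smooth function $\eta$, supported in $[0,1]^d$ and with values in $[0,1]$, that has the following property. For every $k\ge1$ and all $i_1,\dots,i_k\in\{0,\dots,a^d-1\}$, there is a cube of side $(4a)^{-k-1}$ on which $\eta=\sum_{l\le k}i_lR^{-l}$. All of these cubes are disjoint.*

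PROOF. In the open unit cube choose $a^d+1$ disjoint closed cubes of side $1/(4a)$. Number all but one of them $0,\dots,a^d-1$, and call the remaining one spare. Let $\varphi$ be a $C^\infty$ function supported in the open unit cube, with values in $[0,a^d-1]$, which equals $i$ on cube $i$ and $0$ on the spare cube.

Repeat the configuration inside each numbered cube, and continue. Counting the unit cube as generation $0$, put

$$\eta=\sum_{k\ge0}R^{-k-1}\sum_{Q\text{ numbered, of generation }k}\varphi_Q .$$

The $k$th term has norm $\|\cdot\|_{(p)}$ at most $C[(4a)^p/R]^k$, so $\eta$ is $p$-smooth. The required cubes are the spare cubes inside the numbered cubes of generation $k$. ∎

We call these the *flat cubes of order $k$*. Call a triple of positive integers $(a,n,R)$ *admissible* if $a\ge2$, $R>(4a)^p$ and $a^dn\le R$. In Problem A we also require $n=1$. For an admissible triple, let

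$$E_{a,n,R}=\Big\{\sum_{l\ge1}i_lR^{-l}:\ i_l\in\{0,\dots,a^dn-1\}\Big\},$$

$$s_1=\frac{d\log(4a)}{\log R}<\gamma,\qquad s_2=\frac{\log n}{\log R},\qquad \frac1w=\frac1q+\frac{s_2}{1-r},$$

and

$$\rho_{a,n,R}=1-w(1+\gamma-s_1)<1. \tag{5.4}$$

We have countably many tasks. For each admissible triple, we must serve an affine image of $E_{a,n,R}$ with exponent $\rho_{a,n,R}$. We must also serve an interval with exponent $r$. Assign infinitely many stages to each task.

The stages are specified in order. Each has a scale parameter $\varepsilon$, and as $\varepsilon\to0$ we shall have $\delta_j\to0$, $\delta_j|O_j|\to0$ and $N_j\to\infty$. In the estimates for stage $j$, constants may depend on $j$ and on the earlier stages, but not on $\varepsilon$, $z$ or the outcome. So a bound $\delta_j|D_j(z)|\ge cN_j^{-\rho}$ yields (5.3) once $\varepsilon$ is small. The same choice secures the last three conditions of (5.2). The first will be clear in each case.

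*Problem A.* Let $g$ be a $p$-smooth density equal to a constant $g_0>0$ on $\mathscr C$. Give each task its own subcube of $\mathscr C$, these subcubes being disjoint.

In the subcube of a triple, let $u_0-g$ be $g_0c_0$ times a rescaled copy of $\eta$, where $c_0>0$ depends on the triple. In the subcube of the interval task, let $u_0-g$ be smooth and compactly supported. Let it equal, on a smaller open cube $O$, a nonconstant affine function of $x_1$ which vanishes at the center of $O$. Restore the total mass with a bump in one further subcube. Take the amplitudes so small that the norms are summable and $|u_0-g|\le g_0/4$. Put $\lambda_j=g_0/2$, and keep $\sum_j\delta_j\le g_0/4$. Then $f_1\ge g_0/2$ on $\mathscr C$.

At a stage assigned to a triple, take $\varepsilon=R^{-k}$, with $k$ larger than any order used before. Let $O_j$ be the union of the interiors of the flat cubes of order $k$, and let $\delta_j=2g_0c_0\varepsilon$. No earlier stage has touched these cubes. For each $z\in1+c_0E_{a,1,R}$, one of them has $|u_{j-1}-zg|\le\delta_j/2$ throughout. Its side is of order $\varepsilon^{s_1/d}$, which is much larger than $h_j\asymp\varepsilon^{1/p}$. Thus

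$$N_j\asymp\varepsilon^{-1/q},\qquad \delta_j|D_j(z)|\ge c\,\varepsilon^{1+s_1}\asymp N_j^{-q(1+s_1)}.$$

This is the exponent (5.4), since here $w=q$.

At a stage assigned to the interval, take $O_j=O$ and $\delta_j=\varepsilon$. Keep the sum of these $\delta_j$ small compared with the oscillation of $u_0$ on $O$. Then, for $z$ in a fixed interval about $1$, the function $u_{j-1}-zg$ changes sign on every segment crossing the middle half of $O$ in the direction $x_1$. On $O$ it has a Lipschitz constant which is bounded in terms of the earlier stages. Hence $|D_j(z)|\ge c\varepsilon$, and

$$\delta_j|D_j(z)|\ge c\,\varepsilon^2\asymp N_j^{-r}.$$

*Problem B.* Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. Each stage now receives its own *islands*, which are disjoint translates and dilates of $(-1,2)^d$.

At a stage assigned to a triple, take

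$$\varepsilon=R^{-k},\qquad t=c_1\varepsilon^{s_2/(d+p\tau)},\qquad \lambda_j=c_2t^p,\qquad \delta_j=2\lambda_j\varepsilon .$$

Use $n^k$ islands of scale $t$, indexed by $(i'_1,\dots,i'_k)\in\{0,\dots,n-1\}^k$. In the rescaled coordinates of each island, set

$$g=\lambda_j\chi,\qquad u_0=\lambda_j\Big[\Big(1+a^d\sum_{l\le k}i'_lR^{-l}\Big)\chi+\eta\Big].$$

Together these islands contribute $O(c_2)$ to the norms of $u_0$ and $g$. They contribute $O(n^kt^{d+p\tau})=O(c_1^{d+p\tau})$ to the integrals of $u_0$, $g$, $u_0^\tau$ and $g^\tau$. Choose $c_1$ and $c_2$, independently of $k$, so that all these contributions are at most $2^{-j-1}$.

Let $O_j$ be the union of the interiors of the flat cubes of order $k$ on these islands. Every digit less than $a^dn$ can be written as $i+a^di'$, with $0\le i<a^d$ and $0\le i'<n$. So for each $z\in1+E_{a,n,R}$, one flat cube has $|u_{j-1}-zg|\le\lambda_j\varepsilon=\delta_j/2$ throughout. Its side is of order $t\varepsilon^{s_1/d}$, which is much larger than $h_j\asymp t\varepsilon^{1/p}$. Using $1-r=(\gamma+\tau)/(1+\gamma)$, we obtain

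$$N_j\asymp\lambda_j^{-1-\gamma}\varepsilon^{-2-\gamma}\asymp\varepsilon^{-1/w},$$

$$\delta_j|D_j(z)|\ge c\,\lambda_j^{1+\gamma}\varepsilon^{1+s_1}\asymp N_j^{-1}\varepsilon^{s_1-1-\gamma}\asymp N_j^{-\rho_{a,n,R}}.$$

At a stage assigned to the interval, use one island of scale $c_1\varepsilon^{-\tau/d}$, with $u_0=g=\varepsilon\chi$. Its contributions to the norms and integrals are at most $2^{-j-1}$ if first $c_1$ and then $\varepsilon$ are taken small. Let $O_j$ be the interior of its central cube, and let $\lambda_j=2\delta_j=\varepsilon$. For $|z-1|\le1/4$,

$$N_j\asymp\varepsilon^{-1-\gamma},\qquad \delta_j|D_j(z)|\ge c\,\varepsilon^{1-\tau}\asymp N_j^{-r}.$$

Complete $u_0$ and $g$ to densities by adding smooth bumps away from the islands. Since $f_1\le2u_0$, the tail condition holds. If $\tau=0$, the islands of stage $j$ fit into a cube of side $O(c_1)$. Taking these sides summable makes the supports compact.

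We now finish both problems together. Give the digits in $E_{a,n,R}$ independent uniform laws. The resulting measure assigns mass $O((a^dn)^{-k})$ to any interval of length $R^{-k}$. Transfer it to the affine image that was served, and take its product with Lebesgue measure on $\Omega$. In the coordinates $(z,\omega)$ this is a measure on priors.

By Lemma 5.1 and Fubini's theorem, almost surely this measure is carried by $S(\rho_{a,n,R})$. The mass distribution principle then gives

$$\dim S(\rho_{a,n,R})\ge K-2+\frac{\log(a^dn)}{\log R}. \tag{5.5}$$

The same argument, with Lebesgue measure on the interval, shows that $|S(r)|>0$ almost surely. Fix an outcome for which these countably many statements all hold.

Let $q<\rho'<\rho<r$. Choose $0<t_1<\min(\rho'/q-1,\gamma)$, and let $t_2=\sigma(\rho')-\min(\rho'/q-1,\gamma)$. Put

$$R=\lceil a^{d/t_1}\rceil,\qquad n=\lfloor R^{t_2}\rfloor .$$

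Since $t_1<\gamma$ and $t_1+t_2<1$, the triple is admissible for large $a$. As $a\to\infty$,

$$s_1\to t_1,\qquad w\to\min(q,1-\rho'),\qquad \frac{\log(a^dn)}{\log R}\to t_1+t_2 .$$

If $t_1$ is then increased to $\min(\rho'/q-1,\gamma)$, the exponent (5.4) tends to $\rho'$, and $t_1+t_2$ tends to $\sigma(\rho')$. The sets $S(\cdot)$ are increasing and $\rho'<\rho$, so (5.5) gives $\dim S(\rho)\ge K-2+\sigma(\rho')$. Letting $\rho'\uparrow\rho$ proves Theorem 2.
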